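# An adaptive stochastic gradient method for convex functions with few large Hessian eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive momentum methods have been observed to beat Polyak's optimal rate and to suppress gradient noise. We study how far any gradient method can do both. Let $f$ be smooth and $\mu$-strongly convex, with $j$-th largest Hessian eigenvalue at most $L_j$ and with eigenvectors that may vary from point to point. The gradient noise has variance at most $\sigma^2$ in total and at most $\sigma_1^2$ in each direction. Given these bounds and an initial radius, our method gets within distance $\delta$ of the minimizer, with probability $3/4$, in $\tilde{\mathcal O}(N_j+K+\sqrt{jN_jK_1})$ gradient calls. Here $N_j=j\sqrt{L_j/\mu}$, $K=\sigma^2/(\mu\delta)^2$ and $K_1=\sigma_1^2/(\mu\delta)^2$. The $j-1$ largest eigenvalues enter only through logarithms, and the dimension does not enter. In high dimension, and when all $L_j\ge2\mu$, we prove the lower bound $\min_jN_j+K$ up to a logarithm. The method is then optimal up to logarithms for white noise, and for arbitrary noise at high accuracy. For nonsmooth Lipschitz convex functions in dimension $d$, its inner routine reaches function error $\epsilon$ from distance $R$ in $\tilde{\mathcal O}(d+d\sigma_1R/\epsilon+\sigma^2R^2/\epsilon^2)$ calls. We prove that $\tilde{\mathcal O}(d+\sigma^2R^2/\epsilon^2)$ is impossible in that setting. All bounds count gradient calls only.

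**Keywords** Stochastic gradient · Hessian spectrum · Oracle complexity · Global convergence

## 1 Introduction

The heavy-ball (HB) method of Polyak (1964) is tuned from a lower bound $\mu$ and an upper bound $L$ on the Hessian spectrum. On quadratics it gains a digit of accuracy in about $\sqrt{L/\mu}$ iterations. Accelerated stochastic methods extend this rate to all smooth strongly convex functions and to noisy gradients. From distance $R$, they reach distance $\delta$ from the minimizer in

$$\mathcal O\Big(\sqrt{L/\mu}\,\log\frac R\delta+\frac{\sigma^2}{\mu^2\delta^2}\Big) \tag{1}$$

gradient calls, where $\sigma^2$ is the noise variance (Ghadimi & Lan, 2013). This is optimal when nothing else is known about the problem.

Saab et al. (2022) proposed an adaptive HB method that re-estimates $L$ and $\mu$ at each iteration. In their experiments it beats Polyak's optimal rate, and it keeps improving under white gradient noise after the optimally tuned HB has stalled. Their theorems establish convergence but do not quantify either effect. They motivate their estimate of $L$ by power iteration, which is accurate when one eigenvalue dominates the others.

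This suggests a precise question. If only a few Hessian eigenvalues are large, can they be removed from the first term of (1) without increasing the second term?

There are two difficulties. For a non-quadratic function, the stiff directions move with the iterate. Also, removing them requires accurate gradients, whereas the second term of (1) allows only a constant number of gradients to be estimated to accuracy $\mu\delta$.

### 1.1 Related work

#### 1.1.1 Spectral structure with exact gradients

On quadratics, conjugate gradients pay roughly one iteration for each outlying large eigenvalue (Axelsson & Lindskog, 1986). Liu et al. (2023) obtain $\tilde{\mathcal O}(\min_j\{j+\sqrt{L_j/\mu}\})$ for quadratics and give extensions that need a Lipschitz Hessian. Other results use a fixed curvature matrix (Doikov & Rodomanov, 2023), Hessian eigenvectors (Doikov et al., 2024), or a fixed orthogonal splitting of the objective (Kelner et al., 2022).

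The bound closest in form to our $N_j$ is due to Lin and Zhang (2026). For convex functions with $k$ smooth pieces and quadratic growth, they need $\mathcal O(k\sqrt{L/\mu}\log(1/\epsilon))$ exact evaluations of values and gradients.

#### 1.1.2 Cutting planes with noisy gradients

The center-of-gravity method (Levin, 1965) replaces the condition number by the dimension $d$, and it tolerates small gradient errors (Feldman et al., 2017). The closest work to ours is by Marsden et al. (2025), who study Lipschitz convex functions. They obtain $\tilde{\mathcal O}(d+\sigma^2R^2/\epsilon^2)$ calls for isotropic noise, and $\tilde{\mathcal O}(d+d\sigma^2R^2/\epsilon^2)$ under a variance bound alone. They ask whether the first bound also holds in the second setting.

#### 1.1.3 Techniques that we use

Gradient descent is exponential weighting of a Gaussian prior (van der Hoeven et al., 2018). We combine this view with center-of-gravity cuts. Our outer loop is accelerated stochastic approximation (Lan, 2012), applied to the Moreau envelope with the multilevel bias reduction of Asi et al. (2021). Confidence is boosted by the majority rule of Nemirovski and Yudin (1983). The lower bounds build on chains with offsets (Nemirovski, 1994), their smoothed versions (Guzmán & Nemirovski, 2015), and random rotations (Woodworth & Srebro, 2017).

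### 1.2 Contributions

- For strongly convex objectives with known eigenvalue and noise bounds, we remove the large eigenvalues from (1), up to logarithms. The term of order $\delta^{-2}$ acquires only logarithmic factors. The remaining price is the factor $j$ in $N_j$ and a mixed term of order $\delta^{-1}$ (Theorem 1).
- In high dimension, and when all $L_j\ge2\mu$, we determine the optimal number of calls up to logarithms in three regimes: well-spread noise, high accuracy, and a bounded number of large eigenvalues (Theorem 2 and Corollary 1).
- For nonsmooth Lipschitz convex objectives, we reduce the term $d\sigma^2R^2/\epsilon^2$ to $d\sigma R/\epsilon+\sigma^2R^2/\epsilon^2$. We also prove that some mixed term is necessary there, which answers the question of Marsden et al. (2025) negatively (Theorem 3).

## 2 Proposed adaptive method

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|g\|_\Sigma\triangleq\sqrt{g^T\Sigma g}$. Algorithms may be randomized and may query any point. They access the objective only through the following oracle.

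**Assumption 1** A call at $x$ returns $\nabla F(x)+\xi$. Given $x$, the noise $\xi$ is independent of the past, and

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad \mathbb E\langle\xi,u\rangle^2\le\sigma_1^2\quad\text{for all unit vectors }u,$$

where $\sigma_1\le\sigma$. If $F$ is nonsmooth, $\nabla F$ denotes a fixed selection of subgradients.

A variance bound alone corresponds to $\sigma_1=\sigma$. White noise in $\mathbb R^d$ has $\sigma_1^2=\sigma^2/d$.

The inner routine maintains a probability distribution and queries its mean. It measures the gradient against the covariance of this distribution. If the gradient is small in that metric, the routine takes a *step* with a single sample. Otherwise it makes a *cut* with a batch of samples. Cuts will turn out to be rare, while the noise of the many steps averages out.

The *majority point* of a finite list is a member that minimizes the radius of a closed ball, centered at it, containing more than half of the list.

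The routine takes a center $x_0$, a radius $R$, an accuracy $\epsilon$, an integer $P\ge1$ and a number $m_0\ge\epsilon$. It sets

$$s=\frac R{\sqrt P},\qquad b=1+\Big\lfloor\frac{\sigma_1R}\epsilon\Big\rfloor,\qquad m=\max\Big\{m_0,\ 10^6s\sigma,\ \frac{10^6\sigma_1R}{\sqrt b}\Big\},$$

$$T=\Big\lceil\frac{196Pm^2}{\epsilon^2}\Big\rceil,\qquad \eta=\frac1m\sqrt{\frac PT},\qquad k=\lceil8\log(50(T+800P))\rceil. \tag{2}$$

**Algorithm 1** Step or cut

For $t=1,2,\dots$:

1. Let $x_t$ and $\Sigma_t$ be the mean and covariance of the density
$$\pi_t(x)\propto\exp\Big(-\frac{\|x-x_0\|^2}{2s^2}-\sum_{i<t}\ell_i(x)\Big).$$
2. If $T$ steps have been made, return the average of the points at which they were made. Otherwise, if $800P$ cuts have been made or $\|x_t-x_0\|>7R$, return $x_0$.
3. Let $\tilde g_t$ be the majority point of $k$ calls at $x_t$, and set $m_t=\|\tilde g_t\|_{\Sigma_t}$.
4. **Step.** If $m_t\le m$, let $g_t$ be one new call at $x_t$, and set $\ell_t(x)=\eta\langle g_t,x-x_t\rangle$.
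5. **Cut.** If $m_t>m$, let $g_t$ be the average of $b$ new calls at $x_t$, and set $\ell_t(x)=\max\{0,\langle g_t,x-x_t\rangle\}/m_t$.

Until the first cut, this is stochastic gradient descent with step-size $\eta s^2$.

For a strongly convex $f$, the full method applies Algorithm 1 to the functions $f+\frac{L_j}2\|\cdot-y\|^2$. This yields gradient estimates for a Moreau envelope of $f$, to which momentum is applied. Appendix C specifies this outer loop.

## 3 Global convergence for convex objective functions

The inner routine needs only one property of the objective, a Gaussian average around the minimizer.

**Proposition 1** *Let $F:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x^*$ such that $\|x^*-x_0\|\le R$, and let Assumption 1 hold. Put $D(z)\triangleq F(x^*+z)+F(x^*-z)-2F(x^*)$. Suppose that for every subspace $V$ with $\dim V\le800P$,*

$$\mathbb E\exp\Big(-\frac{400P}{m_0}D(z)\Big)\ge e^{-P},\qquad z\sim\mathcal N(0,s^2I_V). \tag{3}$$

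*Then the output $\bar x$ of Algorithm 1 satisfies $F(\bar x)-F(x^*)\le\epsilon$ with probability at least $0.9$. The algorithm always makes $\mathcal O(Q\log(2Q))$ calls, where*

$$Q=\frac{Pm_0^2}{\epsilon^2}+\frac{P\sigma_1R}{\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}.$$

**Definition 1** Let $L_1\ge L_2\ge\dots\ge\mu>0$. The class $\mathcal F$ consists of the $\mu$-strongly convex functions on $\mathbb R^d$ with Lipschitz gradient such that $\lambda_j(\nabla^2f(x))\le L_j$ for almost every $x$ and all $j\le d$. Here $\lambda_j$ is the $j$-th largest eigenvalue.

The Hessian need not be continuous. We write

$$N_j\triangleq j\sqrt{\frac{L_j}\mu},\qquad N_*\triangleq\min_jN_j=N_{j_*},\qquad K\triangleq\frac{\sigma^2}{\mu^2\delta^2},\qquad K_1\triangleq\frac{\sigma_1^2}{\mu^2\delta^2}.$$

An algorithm *solves the problem* if it returns $\hat x$ with $\|\hat x-x^*\|\le\delta$ with probability at least $3/4$, for every $f\in\mathcal F$ with $\|x^*-x_0\|\le R$ and every oracle satisfying Assumption 1. In this section $\tilde{\mathcal O}$ hides a fixed power of $\log(j+L_1/\mu+R/\delta+K)$.

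**Theorem 1** *Let $0<\delta<R$ and $j\ge1$. In every dimension, an algorithm that is given $j,\mu,L_1,L_j,\sigma,\sigma_1,R,\delta$ solves the problem with*

$$\tilde{\mathcal O}\Big(N_j+K+\sqrt{jN_jK_1}\Big) \tag{4}$$

*calls.*

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Suppose that $L_j\ge2\mu$ for all $j$, that $\delta\le R/20$, that $d\ge CN_*^8$, and that $d\sigma_1^2\ge\sigma^2$. Then every algorithm that solves the problem needs, in the worst case, at least*

$$c\Big(\frac{N_*}{\sqrt{\log(2N_*)}}+K\Big)$$

*calls. This holds even for white Gaussian noise.*

**Corollary 1** *Under the hypotheses of Theorem 2, the optimal number of calls is $N_*+K$, up to logarithmic factors, in each of the following cases:*

(i) *$\sigma^2\ge j_*\sigma_1^2$, which includes white noise;*

(ii) *$K\ge j_*N_*$;*

(iii) *$j_*$ is bounded by a constant.*

*In all other cases the two bounds differ by at most $\sqrt{j_*}$, up to logarithmic factors.*

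Indeed, the mixed term in (4) with $j=j_*$ is at most $\sqrt{N_*K}$ in case (i) and at most $K$ in case (ii). It is always at most $\sqrt{j_*}\,(N_*+K)$.

The proofs of Proposition 1 and Theorems 1 and 2 are in the appendix.

## 4 Nonsmooth objectives and concentrated noise

The mixed term matters only when the noise is concentrated in few directions. Proposition 1 also covers nonsmooth functions, and for these we can show that concentration has a real cost.

**Theorem 3** *Consider convex $G$-Lipschitz functions on $\mathbb R^d$ with a minimizer within distance $R$ of $x_0$, under Assumption 1 with known $G,R,\sigma,\sigma_1$. The goal is function error at most $\epsilon\le GR$ with probability at least $3/4$.*

(a) *Algorithm 1 achieves this with*

$$\tilde{\mathcal O}\Big(d+\frac{d\sigma_1R}\epsilon+\frac{\sigma^2R^2}{\epsilon^2}\Big)$$

*calls, where $\tilde{\mathcal O}$ hides a fixed power of $\log(d+(G+\sigma)R/\epsilon)$.*

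(b) *There are absolute constants $c,C>0$ such that, for all integers $n,d\ge2$ with $d\ge Cn^4\log d$, there are parameters with*

$$\frac{GR}\epsilon\le Cd^2,\qquad \frac{\sigma^2R^2}{\epsilon^2}\le Cn^8\log d$$

*for which every algorithm needs at least $c\,nd/\log d$ calls. The noise can be taken Gaussian with a fixed, known covariance.*

Take $d$ large and $n=\lfloor d^{1/8}\rfloor$. Then $d+\sigma^2R^2/\epsilon^2=\mathcal O(d\log d)$, but $\Omega(d^{9/8}/\log d)$ calls are needed. Thus the complexity can exceed the sum of the noiseless and statistical complexities by a polynomial factor. The proof of Theorem 3 is in the appendix.

## 5 Discussion

### 5.1 An example with moving eigenvectors

Let $\phi_1,\dots,\phi_j$ be convex and $1$-Lipschitz, with $a$-Lipschitz gradients, and let

$$f(x)=\tau\log\sum_{i\le j}e^{\phi_i(x)/\tau}+\frac\mu2\|x\|^2.$$

Its Hessian is a matrix bounded by $(a+\mu)I$, plus a matrix of rank at most $j-1$ and norm at most $1/\tau$. The range of the second matrix changes with $x$. For small $\tau$, the first term of (1) is of order $(\tau\mu)^{-1/2}$. For fixed $j$, Theorem 1 gives $\tilde{\mathcal O}(\sqrt{1+a/\mu}+K)$, without access to the individual $\phi_i$.

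### 5.2 Limitations

Our method is not an HB recursion, and it needs the problem parameters. Its constants are large. It also needs moments of $\pi_t$, which are log-concave integrals over the span of the cuts, a space of dimension at most $800P$. We do not count this computation and make no claim of practical speed.

We have not determined the exact order of the mixed term. The instance in Theorem 3(b) is nonsmooth, so it does not show that a mixed term is needed in (4).

## 6 Conclusion

When few Hessian eigenvalues are large and the parameters are known, a gradient method can beat the $\sqrt{L/\mu}$ rate globally and keep the optimal statistical term, up to logarithms. For white noise, under the hypotheses of Theorem 2, the optimal number of calls is $\min_jj\sqrt{L_j/\mu}+\sigma^2/(\mu\delta)^2$ up to logarithms. For nonsmooth objectives with concentrated noise, the corresponding additive formula is false. It remains open whether a tuning-free method with cheap iterations can attain (4).

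## Appendix

Appendix A collects three lemmas. Appendices B to E prove Proposition 1 and Theorems 1 to 3, in that order.

## Appendix A: Preliminaries

We use two published facts.

- A density proportional to $e^{-\|x\|^2/(2s^2)-W(x)}$, with $W$ convex, has covariance at most $s^2I$ (Brascamp & Lieb, 1976).
- Marginals of log-concave densities are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|>t)\le e^{1-t}$ (Lovász & Vempala, 2007, Section 5).

**Lemma 1** *Let $X$ have a density of the first kind above, with mean $\bar x$ and covariance $\Sigma$. Let $Y_g=\langle g,X-\bar x\rangle$. Then:*

(a) $\log\mathbb Ee^{Y_g}\le s^2\|g\|^2/2$.

(b) $\log\mathbb Ee^{Y_g}\le6\|g\|_\Sigma^2$ *if* $\|g\|_\Sigma\le1/2$.

(c) $\log\mathbb Ee^{-\max\{0,Y_g\}}\le-\min\{1,\|g\|_\Sigma\}/50$.

*Proof* (a) The Hessian of $g\mapsto\log\mathbb Ee^{Y_g}$ is the covariance of an exponential tilt, so it is at most $s^2I$. The value and the gradient vanish at $g=0$.

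(b) The tail bound gives $\mathbb E|Y|^r\le e\,r!$. Hence $\mathbb Ee^{aY}\le1+e\sum_{r\ge2}a^r\le1+6a^2$ for $0\le a\le1/2$.

(c) We have $\mathbb P(Y\ge0.1)\ge1/e-0.1\ge1/4$. Hence $\mathbb Ee^{-a\max\{0,Y\}}\le1-(1-e^{-a/10})/4\le1-a/50$ for $0\le a\le1$. The left side is nonincreasing in $a$. □

**Lemma 2** *Suppose that each of $k$ independent points is within $\rho$ of $z$ with probability at least $3/4$. Then their majority point is within $3\rho$ of $z$ with probability at least $1-e^{-k/8}$.*

*Proof* By Hoeffding's inequality, more than half of the points are within $\rho$ of $z$ with the stated probability. In that case the ball that defines the majority point has radius at most $2\rho$ and contains one of these points. □

**Lemma 3** *Condition (3) holds in each of the following cases.*

(a) *$F$ has a Lipschitz gradient, and almost everywhere $\lambda_1(\nabla^2F)\le\Lambda_1$ and $\lambda_l(\nabla^2F)\le\Lambda$ for $l\ge j$, where $0<\Lambda\le\Lambda_1$. The parameters satisfy $m_0\ge2\cdot10^6\Lambda R^2$ and $P\ge4j\log(1+\Lambda_1/\Lambda)$.*

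(b) *$F$ is $G$-Lipschitz and $P\ge d\log(1+(800GR/m_0)^2)$.*

*Proof* Write $z=sZ$, where $Z$ is standard Gaussian on $V$, and let $r=\dim V$.

(a) For $y\in\mathbb R^d$ define on $V$

$$U(Z)=\tfrac12\|Z\|^2+\frac{400P}{m_0}\big[F(y+sZ)+F(y-sZ)-2F(y)\big].$$

By Fubini's theorem, for almost every $y$ the Hessian bounds hold at $y\pm sZ$ for almost every $Z\in V$. Fix such a $y$. Then

$$\nabla^2U=I+\frac{400R^2}{m_0}(H_++H_-),$$

where $H_\pm$ are the compressions to $V$ of the two Hessians. For positive semidefinite matrices, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Together with eigenvalue interlacing, this gives

$$\log\det\nabla^2U\le2(j-1)\log\Big(1+\frac{\Lambda_1}\Lambda\Big)+2\cdot800P\cdot\frac{400R^2\Lambda}{m_0}\le P.$$

The function $U$ is $1$-strongly convex with minimum $0$, so $\|\nabla U\|^2\ge2U$. Its gradient is a bi-Lipschitz bijection of $V$. Changing variables,

$$(2\pi)^{r/2}=\int_Ve^{-\|\nabla U\|^2/2}\det\nabla^2U\,dZ\le e^P\int_Ve^{-U}dZ.$$

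Let $y\to x^*$ through admissible points. Dominated convergence gives (3).

(b) Put $a=800GR/m_0$. Since $D(z)\le2G\|z\|$, the exponent in (3) is at least $-a\sqrt P\|Z\|\ge-P/2-a^2\|Z\|^2/2$. Finally, $\mathbb Ee^{-a^2\|Z\|^2/2}=(1+a^2)^{-r/2}\ge e^{-P/2}$. □

## Appendix B: Proof of Proposition 1

Translate so that $x_0=0$, and write $F^*=F(x^*)$. There are at most $T+800P$ iterations with calls. By (2), $T=\mathcal O(Q)$ and $Pb\le Q$, which gives the bound on the number of calls.

By Chebyshev's inequality and Lemma 2, with probability at least $0.98$,

$$\|\tilde g_i-\nabla F(x_i)\|\le6\sigma\quad\text{for all }i. \tag{5}$$

Let $t$ be the iteration at which the algorithm stops. Let $\mathcal S$ and $\mathcal C$ be the sets of step and cut indices, and put $\xi_i=g_i-\nabla F(x_i)$. For a fixed run satisfying (5), we bound the number

$$\mathcal Z\triangleq\mathbb E_{X\sim\mathcal N(0,s^2I)}\,e^{-\sum_{i<t}\ell_i(X)}=\prod_{i<t}\mathbb E_{\pi_i}e^{-\ell_i}$$

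from both sides.

*Upper bound.* For a step, write $g_i=\tilde g_i+(g_i-\tilde g_i)$. Since $2\eta m\le1/7$, the Cauchy–Schwarz inequality and Lemma 1(a,b) give

$$\log\mathbb E_{\pi_i}e^{-\ell_i}\le12\eta^2m^2+\eta^2s^2\|g_i-\tilde g_i\|^2\le12\eta^2m^2+\eta^2s^2(72\sigma^2+2\|\xi_i\|^2).$$

For a cut, $\|g_i\|_{\Sigma_i}/m_i\ge1-s(6\sigma+\|\xi_i\|)/m$, because $\Sigma_i\preceq s^2I$. Lemma 1(c) gives

$$\log\mathbb E_{\pi_i}e^{-\ell_i}\le-\frac1{50}+\frac{s(\sigma+\|\xi_i\|)}m.$$

As $\eta^2m^2T=P$, we obtain

$$\log\mathcal Z\le12P-\frac{|\mathcal C|}{50}+\eta^2s^2\sum_{\mathcal S}(72\sigma^2+2\|\xi_i\|^2)+\frac sm\sum_{\mathcal C}(\sigma+\|\xi_i\|). \tag{6}$$

*Lower bound.* Let $\theta=(x_t-x^*)/s^2$. Lemma 1(a), applied to $\pi_t$, gives

$$\mathcal Z\,e^{s^2\|\theta\|^2/2}\ge\mathbb E_{X\sim\mathcal N(0,s^2I)}\exp\Big(-\langle\theta,X-x_t\rangle-\sum_{i<t}\ell_i(X)\Big).$$

Substitute $X=x^*+z$ with $z\sim\mathcal N(0,s^2I)$. This introduces the weight $\exp(-\|x^*\|^2/(2s^2)-\langle x^*,z\rangle/s^2)$. Average the integrand at $z$ and $-z$, and use $(e^a+e^{a'})/2\ge e^{(a+a')/2}$. All terms that are linear in $z$ cancel. Since $\|x^*\|^2\le Ps^2$,

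$$\log\mathcal Z\ge\frac{\|x_t-x^*\|^2}{2s^2}-\frac P2+\eta\sum_{\mathcal S}\langle g_i,x_i-x^*\rangle+\log\mathbb E_ze^{-W(z)}, \tag{7}$$

where $W(z)=\frac12\sum_{\mathcal C}[\ell_i(x^*+z)+\ell_i(x^*-z)]$.

The function $W$ depends only on the projection of $z$ onto $V=\operatorname{span}\{g_i:i\in\mathcal C\}$. We may therefore take $z\sim\mathcal N(0,s^2I_V)$, where $\dim V\le800P$. Convexity gives $\langle\nabla F(x_i),u-x_i\rangle\le F(u)-F^*$ for all $u$. Hence

$$W(z)\le\frac{400P}{m_0}D(z)+\frac1m\sum_{\mathcal C}\big(|\langle\xi_i,x_i-x^*\rangle|+|\langle\xi_i,z\rangle|\big).$$

Let $q$ be the law obtained by weighting $\mathcal N(0,s^2I_V)$ by $e^{-400PD/m_0}$ and normalizing. It is symmetric and has covariance at most $s^2I$. Thus $\mathbb E_q|\langle\xi_i,z\rangle|\le s\|\xi_i\|$. Condition (3) and Jensen's inequality under $q$ give

$$\log\mathbb E_ze^{-W(z)}\ge-P-\frac1m\sum_{\mathcal C}\big(|\langle\xi_i,x_i-x^*\rangle|+s\|\xi_i\|\big). \tag{8}$$

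Condition (3) holds for every subspace, so the dependence of $V$ on the noise causes no difficulty.

*Conclusion.* Combining (6)–(8) with $\langle\nabla F(x_i),x_i-x^*\rangle\ge F(x_i)-F^*$ yields

$$\frac{\|x_t-x^*\|^2}{2s^2}+\eta\sum_{\mathcal S}(F(x_i)-F^*)+\frac{|\mathcal C|}{50}\le13.5P+E, \tag{9}$$

where

$$\begin{aligned}E={}&\eta^2s^2\sum_{\mathcal S}(72\sigma^2+2\|\xi_i\|^2)+\eta\Big|\sum_{\mathcal S}\langle\xi_i,x_i-x^*\rangle\Big|\\&+\frac1m\sum_{\mathcal C}\big(|\langle\xi_i,x_i-x^*\rangle|+s\sigma+2s\|\xi_i\|\big).\end{aligned}$$

We bound $\mathbb EE$ over all runs, without conditioning on (5). The point $x_i$ and the type of iteration $i$ are fixed before $g_i$ is drawn, and $\|x_i-x^*\|\le8R$. The middle sum is therefore a martingale with second moment at most $64R^2\sigma^2T$. By (2),

$$\mathbb EE\le74P\Big(\frac{s\sigma}m\Big)^2+8P\frac{s\sigma}m+800P\Big(\frac{8R\sigma_1}{m\sqrt b}+\frac{3s\sigma}m\Big)\le\frac P{100}.$$

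So with probability at least $0.96$, both (5) and $E\le P/2$ hold. In that case the right side of (9) is at most $14P$. It follows that $|\mathcal C|\le700P$ and $\|x_t\|\le(1+\sqrt{28})R<7R$. The algorithm therefore stopped because it had made $T$ steps. By convexity,

$$F(\bar x)-F^*\le\frac{14P}{\eta T}=14m\sqrt{P/T}\le\epsilon.\qquad\square$$

## Appendix C: Proof of Theorem 1

Let $\lambda=L_j$. Define the Moreau envelope $\phi(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$, and let $z(y)$ be the minimizer. The function $\phi$ is convex with $\lambda$-Lipschitz gradient $\nabla\phi(y)=\lambda(y-z(y))$, and it is minimized at $x^*$. Since $\lambda\ge\mu$,

$$\phi(y)-\phi(x^*)\ge\frac{\mu\lambda}{2(\mu+\lambda)}\|y-x^*\|^2\ge\frac\mu4\|y-x^*\|^2. \tag{10}$$

Let $B$ be the ball of radius $R$ around $x_0$. For $y\in B$ we have $\|z(y)-y\|\le\|y-x^*\|\le2R$. We first show how to halve $R$.

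*Step 1: proximal points.* Fix $y\in B$, and let $F=f+\frac\lambda2\|\cdot-y\|^2$. Put

$$c(\rho)=j+\frac{j\sigma_1}{\lambda\rho}+\frac{\sigma^2}{\lambda^2\rho^2}.$$

Suppose that a point within distance $r$ of $z(y)$ is known. Run Algorithm 1 from it, with radius $r$ and

$$\epsilon=\lambda r^2/72,\qquad m_0=4\cdot10^6\lambda r^2,\qquad P=\lceil4j\log(1+L_1/\lambda)\rceil.$$

Lemma 3(a) applies with $\Lambda=2\lambda$ and $\Lambda_1=2L_1$. By Proposition 1 and strong convexity, $\tilde{\mathcal O}(c(r))$ calls give a point within $r/6$ of $z(y)$ with probability at least $0.9$. By Lemma 2, the majority point of $\mathcal O(\log(1/p))$ runs is within $r/2$ with probability at least $1-p$.

Given $\rho\le R$, start from $y$ with $r=2R$. Halve $r$ until $r\le\rho/2$, with total failure probability at most $\rho^2/(32R^2)$. Project the result onto the ball of radius $2R$ around $y$, and call it $Z_\rho$. Then

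$$\mathbb E\|Z_\rho-z(y)\|^2\le\frac{\rho^2}4+16R^2\frac{\rho^2}{32R^2}\le\rho^2.$$

Below, $R/\rho$ is bounded by a polynomial in $\lambda/\mu$, so the cost is $\tilde{\mathcal O}(c(\rho))$.

*Step 2: bias reduction.* Set

$$M=\lceil100\sqrt{\lambda/\mu}\rceil,\qquad I=\lceil\log_2M\rceil,\qquad\rho_i=10^{-5}\,2^{-i/2}\,\frac{\mu R}\lambda\sqrt{\frac MI}.$$

Draw $J\ge1$ with $\mathbb P(J=i)=2^{-i}$. Using independent runs of Step 1, form

$$\hat z=Z_{\rho_0}+\mathbf 1_{\{J\le I\}}\,2^J(Z_{\rho_J}-Z_{\rho_{J-1}}),\qquad\hat g=\lambda(y-\hat z).$$

The last two runs are made only when $J\le I$. The expectation telescopes to $\mathbb E\hat z=\mathbb EZ_{\rho_I}$. Moreover,

$$\mathbb E\|\hat z-z(y)\|^2\le2\rho_0^2+4\sum_{i=1}^I2^i(\rho_i^2+\rho_{i-1}^2)\le14I\rho_0^2.$$

Hence the error $e=\hat g-\nabla\phi(y)$ satisfies

$$\|\mathbb Ee\|\le\beta\triangleq10^{-5}\mu R,\qquad\mathbb E\|e\|^2\le14M\beta^2. \tag{11}$$

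Since $c(\rho_i)\le2^ic(\rho_0)$, the expected cost is $\tilde{\mathcal O}(c(\rho_0))$.

*Step 3: momentum.* Start from $v_0=w_0=x_0$. For $i=0,\dots,M-1$, put $\theta_i=2/(i+2)$ and

$$y_i=(1-\theta_i)v_i+\theta_iw_i,\qquad w_{i+1}=\Pi_B\Big(w_i-\frac{\hat g_i}{2\lambda\theta_i}\Big),\qquad v_{i+1}=(1-\theta_i)v_i+\theta_iw_{i+1}.$$

Here $\Pi_B$ is the projection onto $B$, and $\hat g_i=\nabla\phi(y_i)+e_i$ comes from Step 2. Smoothness and Young's inequality give

$$\phi(v_{i+1})\le\phi(y_i)+\theta_i\langle\hat g_i,w_{i+1}-w_i\rangle+\lambda\theta_i^2\|w_{i+1}-w_i\|^2+\frac{\|e_i\|^2}{2\lambda}.$$

The point $w_{i+1}$ minimizes the sum of the two middle terms over $B$. That sum is therefore at most

$$\theta_i\langle\hat g_i,x^*-w_i\rangle+\lambda\theta_i^2\big(\|w_i-x^*\|^2-\|w_{i+1}-x^*\|^2\big).$$

Let $\Delta_i=\phi(v_i)-\phi(x^*)$. Convexity now gives

$$\Delta_{i+1}\le(1-\theta_i)\Delta_i+\lambda\theta_i^2\big(\|w_i-x^*\|^2-\|w_{i+1}-x^*\|^2\big)+\theta_i\langle e_i,x^*-w_i\rangle+\frac{\|e_i\|^2}{2\lambda}.$$

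Divide by $\theta_i^2$ and sum, using $\theta_0=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$. By (11) and $M\le200\sqrt{\lambda/\mu}$,

$$\mathbb E\Delta_M\le\frac{4\lambda R^2}{M^2}+3\beta R+\frac{7M^2\beta^2}\lambda\le\frac{\mu R^2}{576}.$$

By (10) and Markov's inequality, $\|v_M-x^*\|\le R/6$ with probability at least $3/4$. The expected cost is

$$\tilde{\mathcal O}(Mc(\rho_0))=\tilde{\mathcal O}\Big(jM+\frac{j\sqrt M\,\sigma_1}{\mu R}+\frac{\sigma^2}{\mu^2R^2}\Big).$$

*Step 4: restarts.* Let $H=\lceil\log_2(R/\delta)\rceil$. By Lemma 2, the majority point of $\lceil8\log(10H)\rceil$ runs of Step 3 halves the radius, except with probability $1/(10H)$. Do this $H$ times. Every radius used is at least $\delta$, and $jM=\mathcal O(N_j)$, so the expected cost is (4).

This cost bound also holds after a failed stage, because each run of Algorithm 1 has a deterministic budget. Stop the method if it reaches ten times the bound on its expected cost. The total failure probability is at most $1/5$. □

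## Appendix D: Proof of Theorem 2

Take $x_0=0$ and noise $\mathcal N(0,\sigma^2I/d)$, which satisfies Assumption 1. It suffices to prove the two terms separately.

*The statistical term.* Let $f=\frac\mu2\|x-\theta\|^2$ with $\theta\sim\mathcal N(0,32\delta^2I/d)$. Each call is equivalent to observing $\theta+\mathcal N(0,\sigma^2I/(\mu^2d))$. After at most $K/32$ calls, the posterior is an isotropic Gaussian with variance at least $16\delta^2/d$ per coordinate.

A ball has the largest Gaussian measure when it is centered at the mean. The success probability is thus at most $\mathbb P(\chi_d^2\le d/16)\le(e^{15/16}/16)^{d/2}\le0.16$. On the other hand, $\mathbb P(\|\theta\|\le R)\ge0.92$, so an algorithm that solves the problem succeeds with probability at least $0.69$. Hence more than $K/32$ calls are needed, and in particular at least one.

*The spectral term.* We may give the algorithm exact gradients, since it can add the noise itself.

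Let $n\ge4$ and $\tau=n^{-2}$. For $p$ in the probability simplex of $\mathbb R^n$, define

$$r_i=\tau+p_i,\qquad S_i=\tau+\sum_{l\ge i}p_l,\qquad\psi(p)=\sum_{i=1}^nS_i\log\frac{S_i}{r_i}.$$

Let $h(v)=\max_p\{\langle p,v\rangle-\psi(p)\}$. Let $h_k$ be the same maximum over $p$ supported on the first $k$ coordinates. We have

$$0\le\psi\le(n-1)(1+\tau)\log(1+n^2)\le3n\log n. \tag{12}$$

**Lemma 4** *The function $h$ is convex and nondecreasing in each coordinate, and its gradient is Lipschitz. Moreover:*

(a) *$\lambda_l(\nabla^2h)\le36/l^2$ almost everywhere, for each $l\le n$.*

(b) *If $v_l\le v_k$ for all $l>k$, then $\nabla h(v)=\nabla h_k(v)$.*

*Proof* Convexity and monotonicity follow from the definition. Fix $p$ and a direction $q$ with $\sum_iq_i=0$. Put

$$Q_i=\sum_{l\ge i}q_l,\qquad\gamma_i=\frac{r_i}{S_i}\in(0,1],\qquad y_i=q_i-\gamma_iQ_i,\qquad w_i=\frac{r_i}{\sqrt{S_i}}.$$

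Differentiating twice gives $q^T\nabla^2\psi(p)q=\|\zeta\|^2$, where $\zeta_i=y_i/w_i$.

The vector $q$ is recovered from $y$ by the recursion

$$Q_1=0,\qquad q_i=y_i+\gamma_iQ_i,\qquad Q_{i+1}=(1-\gamma_i)Q_i-y_i.$$

This defines a linear map $y\mapsto q$ on all of $\mathbb R^n$. Summing $\gamma_i|Q_i|\le|Q_i|-|Q_{i+1}|+|y_i|$ shows that $\|q\|_1\le2\|y\|_1$. Hence $q=A\zeta$ for a matrix $A$ whose $i$-th column has norm at most $2w_i$. With $S_{n+1}=\tau$,

$$\sum_iw_i\le2\sum_i\big(\sqrt{S_i}-\sqrt{S_{i+1}}\big)+n\sqrt\tau\le3.$$

So the singular values of $A$ sum to at most $6$. In particular, $\psi$ is $\frac1{36}$-strongly convex on the simplex, and the maximizer $p(v)=\nabla h(v)$ is unique and Lipschitz.

(a) Let $H=\nabla^2h(v)$ exist, and let $q=Hu$. The optimality conditions at $v$ and $v+tu$ give

$$\langle tu,\ p(v+tu)-p(v)\rangle\ge\langle\nabla\psi(p(v+tu))-\nabla\psi(p(v)),\ p(v+tu)-p(v)\rangle.$$

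Divide by $t^2$ and let $t\to0$. This yields $\|\zeta\|^2\le u^THu=\langle A^Tu,\zeta\rangle$, and so $u^THu\le\|A^Tu\|^2$. Thus $H\preceq AA^T$, and the $l$-th singular value of $A$ is at most $6/l$.

(b) If $p$ is supported on the first $k$ coordinates, then $S_l=r_l$ for $l\ge k$. Hence $\partial_l\psi(p)-\partial_k\psi(p)=l-k$, and $v_l-\partial_l\psi(p)\le v_k-\partial_k\psi(p)$ for $l>k$. The maximizer for $h_k$ therefore satisfies the optimality conditions on the whole simplex. □

Let $n\ge4$ be the largest even integer with $400n\sqrt{\log n}\le N_*$. If there is none, then $N_*$ is bounded and the need for one call proves the claim. Put $\nu=1/(800n^2\log n)$, and let $u_1,\dots,u_n$ be uniformly random orthonormal vectors. Define

$$f(x)=h(v(x))+\frac\nu2\|x\|^2,\qquad v_i(x)=\langle u_i,x\rangle+\frac{\nu(n-i)}n\sqrt{1+\|x\|^2}.$$

*Membership in the class.* The function $f$ is $\nu$-strongly convex. The Jacobian of $v$ is within $\nu\sqrt n$ of a matrix with orthonormal rows, so it has full rank and norm at most $2$. In particular, preimages under $v$ of null sets are null. By Lemma 4(a), almost everywhere

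$$\lambda_l(\nabla^2f)\le2\nu+\frac{144}{l^2}\quad(l\le n),\qquad\lambda_l(\nabla^2f)\le2\nu\quad(l>n).$$

For $l\le n$, the choice of $n$ gives $2+144/(\nu l^2)\le N_*^2/l^2\le L_l/\mu$. Hence $x\mapsto(\mu/\nu)a^2f(x/a)$ belongs to $\mathcal F$ for every $a>0$.

*The minimizer.* Let $x^\circ=-\sum_iu_i/(\nu n)$. By (12),

$$f(x)\ge\frac\nu2\|x-x^\circ\|^2-\frac1{2\nu n}-3n\log n,\qquad f(x^\circ)\le1-\frac1{2\nu n}.$$

Therefore $\|x^*-x^\circ\|^2\le8n\log n/\nu=\|x^\circ\|^2/100$.

*The queries.* Consider an algorithm with fewer than $n/2$ calls. Fix its random seed, and treat its output as a last query. Answer its $k$-th query $x_k$ with $h_k$ in place of $h$. Then $x_k$ depends only on $u_1,\dots,u_{k-1}$. For $l\ge k$, Chebyshev's inequality gives

$$\mathbb P\Big(|\langle u_l,x_k\rangle|>\frac\nu{2n}\|x_k\|\Big)\le\frac{4n^2}{\nu^2(d-n)}.$$

Since $d\ge CN_*^8$, with probability at least $1/2$ none of these at most $n^2$ events occurs. In that case $v_l(x_k)\le v_k(x_k)$ for $l>k$. By Lemma 4(b), all the answers were then true gradients of $f$.

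If the output satisfies $\|\hat x\|\le2\|x^\circ\|$, then $|\langle u_l,\hat x-x^\circ\rangle|\ge\|x^\circ\|/(2\sqrt n)$ for all $l>n/2$. Otherwise $\|\hat x-x^\circ\|\ge\|x^\circ\|$. In both cases

$$\|\hat x-x^*\|\ge\Big(\frac1{\sqrt8}-\frac1{10}\Big)\|x^\circ\|\ge\frac{\|x^\circ\|}4.$$

Choose $a$ so that $1.1a\|x^\circ\|=R$. For some choice of the $u_i$, the error then exceeds $R/5$ with probability at least $1/2$. So at least $n/2$ calls are needed. □

## Appendix E: Proof of Theorem 3

Part (a) follows from Proposition 1 and Lemma 3(b), with $m_0=\epsilon$ and the smallest admissible $P$.

For part (b), we place a chain of $n$ linear functions inside a narrow random valley. To follow the chain, an algorithm must locate the valley in $n$ independent directions. The noise prevents it from reading the orientation of the valley from the gradients.

*The instance.* Let $d_1=\lceil6\cdot160^2n^4\log d\rceil$ and $d_2=d-d_1$. For $C$ large, $d$ is large and $d_2\ge d/2$. Draw unit vectors $u_1,\dots,u_n$ uniformly in $\mathbb R^{d_1}$, and standard Gaussian vectors $a_1,\dots,a_{d_2}$ in $\mathbb R^{d_1}$, all independently. Put

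$$\Delta=\frac{n^{-3/2}}8,\qquad\epsilon=n\Delta,\qquad\Gamma=50n.$$

For $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, let $f(x,y)$ be the maximum of the following *pieces*:

- the chain pieces $\langle u_l,x\rangle-l\Delta$, for $l\le n$;
- the wall pieces $\pm\Gamma(\sqrt{d_2}\,y_i-\langle a_i,x\rangle)-4\epsilon$, for $i\le d_2$;
- the norm piece $2\|x\|-5$.

The oracle returns the gradient of the first maximal piece in a fixed order. It adds $\mathcal N(0,n\Gamma^2I)$ noise to the $x$-component. Thus $\sigma_1^2=n\Gamma^2$ and $\sigma^2=d_1n\Gamma^2$.

We have $f\ge-4\epsilon$ everywhere. Suppose that $|\langle u_l,u_{l'}\rangle|\le1/(2n)$ for $l\ne l'$. Then this value is attained at

$$x^*=-n^{-1/2}\sum_lu_l,\qquad y_i^*=\langle a_i,x^*\rangle/\sqrt{d_2},$$

and $\|x^*\|^2\le3/2$. By Markov's inequality, with probability at least $0.9$ we also have $\|y^*\|^2\le30$ and $\sum_i\|a_i\|^2\le5d^2$. The instance is then admissible with starting point $0$, $R=6$ and $G=3\Gamma d$. These parameters satisfy the stated bounds.

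Consider an algorithm with $T\le nd_2/(8\log(3d))$ queries, counting its output as the last one. Fix its random seed. Call a query *inside* if all wall pieces are nonpositive there.

Let $\mathcal B$ be the event that there are $n$ inside queries, with $x$-components $x^{(1)},\dots,x^{(n)}$, such that

$$\operatorname{dist}\big(x^{(l)},\operatorname{span}\{x^{(1)},\dots,x^{(l-1)}\}\big)\ge\Delta/4\qquad(1\le l\le n). \tag{13}$$

*Step 1: success implies $\mathcal B$, except with probability $2/d$.* Consider a modified oracle with a counter $k$, initially $1$. If $k\le n$, call a query a *passage* when it is inside, $\|x\|\le5$ and $\langle u_k,x\rangle\le-\Delta/2$. At a passage, the oracle records $x^{(k)}=x$ and increases $k$ by one. It then answers, for every query, as if the chain pieces with index above the current $k$ were absent.

In the modified run, the queries submitted while $k<l$ are independent of $u_l$. So are the following unit vectors:

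- the directions of the nonzero $x$-components of those queries;
- an orthonormal basis for the span of the passages among them;
- the vectors $u_{l'}$ with $l'\ne l$.

Each such vector $e$ satisfies the spherical tail bound $\mathbb P(|\langle u_l,e\rangle|>t)\le2e^{-d_1t^2/2}$. There are at most $d^2$ pairs $(l,e)$. With probability at least $1-2/d$, all of them therefore satisfy

$$|\langle u_l,e\rangle|\le\frac1{160n^2}=\frac\Delta{20\sqrt n}. \tag{14}$$

Assume (14). A query with $\|x\|\le5$, submitted at counter $k$, has $|\langle u_l,x\rangle|\le\Delta/4$ for all $l>k$. We check that an omitted piece is never maximal.

- If $\|x\|>5$, the norm piece exceeds every chain piece.
- If $\|x\|\le5$ and the query is not inside, some wall piece is positive, while the omitted pieces are negative.
- At any other non-passage, chain piece $k$ exceeds $-(k+\frac12)\Delta$, while the omitted pieces are at most $-(k+\frac34)\Delta$.
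- At a passage, chain piece $k+1$ is retained and exceeds all later ones.

So the modified run coincides with the true run.

An $\epsilon$-optimal output has $f\le-3\epsilon$. It is inside, with $\|x\|\le5$ and $\langle u_n,x\rangle\le-2n\Delta$. It must therefore be submitted with $k\ge n$, and all $n$ passages occur. By (14), the projection of $u_l$ onto the span of the earlier passages has norm at most $\Delta/20$. Since $\|x^{(l)}\|\le5$ and $\langle u_l,x^{(l)}\rangle\le-\Delta/2$, (13) follows.

*Step 2: $\mathcal B$ is unlikely.* Condition on the $u_l$. Fix a sequence $w$ of $T$ piece labels and an ordered choice of $n$ query times. Consider the virtual run in which the $t$-th answer is the gradient of piece $w_t$ plus the $t$-th noise vector. (The gradient of the norm piece at $x=0$ is taken to be zero.) The true run equals the virtual run for one choice of $w$.

In the virtual run, the answers depend on $a_i$ only through a fixed number $k_i$ of observations $a_i+\mathcal N(0,nI)$, where $\sum_ik_i\le T$. At least $d_2/2$ indices have $k_i\le n$. Condition on all the answers. The queries are then fixed, and these $a_i$ are independent isotropic Gaussians with variance at least $1/2$ per coordinate.

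Suppose that the chosen queries satisfy (13). Given the preceding inner products, $\langle a_i,x^{(l)}\rangle$ has standard deviation at least $\Delta/(4\sqrt2)$. For the query to be inside, this number must lie in a prescribed interval of length $8\epsilon/\Gamma$. The probability of that is at most

$$\frac{8\epsilon}\Gamma\cdot\frac{4\sqrt2}{\Delta\sqrt{2\pi}}=\frac{32}{50\sqrt\pi}<\frac1e.$$

So all $n$ queries are inside with probability at most $e^{-nd_2/2}$. There are at most $3d$ pieces. A union bound over $w$ and the query times gives, for large $d$,

$$\mathbb P(\mathcal B)\le(3d)^T\,T^n\,e^{-nd_2/2}\le e^{-nd_2/4}.$$

The algorithm thus succeeds with probability at most $2/d+e^{-nd_2/4}$, while the instance is admissible with probability at least $0.9-2/d$. On some admissible instance its success probability is below $3/4$. □

## References

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., & Sidford, A. (2021). Stochastic bias-reduced gradient methods. *Advances in Neural Information Processing Systems, 34*.

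Axelsson, O., & Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik, 48*, 499–523.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis, 22*, 366–389.

Doikov, N., & Rodomanov, A. (2023). Polynomial preconditioning for gradient methods. arXiv:2301.13194.

Doikov, N., Stich, S. U., & Jaggi, M. (2024). Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843.

Feldman, V., Guzmán, C., & Vempala, S. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *ACM-SIAM Symposium on Discrete Algorithms*.

Ghadimi, S., & Lan, G. (2013). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization, 23*(4), 2061–2089.

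Guzmán, C., & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity, 31*, 1–14.

Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., & Yuan, H. (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In *Conference on Learning Theory*.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Mathematical Programming, 133*, 365–397.

Levin, A. Y. (1965). On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady, 6*, 286–290.

Lin, Z., & Zhang, Z. (2026). Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680.

Liu, Y., Zhao, H., Xu, Y., Yue, P., & Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

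Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms, 30*(3), 307–358.

Marsden, A., O'Carroll, L., Sidford, A., & Zhang, C. (2025). Isotropic noise in stochastic and quantum convex optimization. arXiv preprint.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity, 10*, 451–463.

Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics, 4*(5), 1–17.

Saab, S., Jr., Phoha, S., Zhu, M., & Ray, A. (2022). An adaptive Polyak heavy-ball method. *Machine Learning, 111*, 3245–3277.

van der Hoeven, D., van Erven, T., & Kotłowski, W. (2018). The many faces of exponential weights in online learning. In *Conference on Learning Theory*.

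Woodworth, B., & Srebro, N. (2017). Lower bound for randomized first order convex optimization. arXiv:1709.03594.
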